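# SHARP GROUP-LEVEL SUPPORT RECOVERY THRESHOLDS FOR DETERMINISTIC DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines when the group Lasso identifies exactly the non-zero groups of a strong, randomly supported signal observed in noise through a fixed dictionary. If the block coherence is polynomially small, the probability of success is governed by an explicit Gaussian vector whose covariance solves a linear equation. Sizes, activation probabilities and regularization constants may all vary between groups. For isotropic directions we obtain a recovery condition that consists of one spectral norm. It is the exact threshold for incoherent tight frames and for incoherent unions of tight frames. When the groups are much larger than the logarithm of the dimension, the critical number of measurements is the expected size of the union of two independent supports. We prove that no dictionary, coherent or not, does better.

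*Index Terms*— Group sparsity, group Lasso, block coherence, phase transition, primal-dual witness.

## 1. INTRODUCTION

In many inverse problems the dictionary is dictated by physics, and what matters is where the signal is located. Consider the model

$$y=X\beta^*+w,\qquad X=[X_1\cdots X_G]\in\mathbb R^{n\times p},\qquad w\sim\mathcal N(0,\Omega),\tag{1}$$

where $X_g$ has $d_g$ columns and $\beta^*$ is partitioned in the same way. We seek the group-level support $S=\{g:\beta_g^*\ne0\}$, using

$$\widehat\beta\in\arg\min_\beta\ \tfrac12(y-X\beta)^TQ(y-X\beta)+\sum_g\lambda_g\|\beta_g\|,\tag{2}$$

with $Q\succ0$ and $\lambda_g>0$. When $Q$ is a multiple of $I$, this is the ordinary group Lasso.

Kadkhodaie Elyaderani, Jain, Druce, Gonella and Haupt [1, 2] sought computable conditions under which (2) recovers a number of groups proportional to $n$. For groups of equal size $d$ and $p\ge2n$, their conditions allow at best $O(n/(d^2\log p))$ groups. For the cosine and spike dictionary that they use to locate material defects, they allow $O(n/(d^3\log n))$ groups. We find the true thresholds.

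### 1.1. Related works

Coherence-based analysis of random supports is due to Tropp [3] and Candès and Plan [4], and was extended to blocks in [5]. These results are sufficient conditions with logarithmic factors. Eldar and Rauhut [6] showed that many random channels relax the recovery condition. Spikes and sines are known to be well conditioned at a small constant density [7].

Sharp support recovery thresholds are known for Gaussian designs [8, 9]. For noiseless Gaussian measurements of large groups with density $\rho$, the curve $n/p=2\rho-\rho^2$ appears in [10]. Gaussian-like behavior of deterministic matrices was observed in [11]. Rigorous results in this direction concern the average error of regularized regression [12], noiseless basis pursuit [13, 14], and the spectra of random subframes [15]. Exact support recovery instead requires precise control of every inactive group at once.

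Our proof uses the primal-dual witness of [8]. Its effective medium is the coherent potential approximation [16], and the resolvent flow is inspired by the method of characteristics in random matrix theory [17]. The Gaussian comparison adapts [18]. Preconditioning for support recovery was studied in [19].

### 1.2. Contributions

Theorem 2.1 gives matching upper and lower bounds on the probability of recovery for general block-incoherent dictionaries. Theorem 2.2 turns these into a spectral-norm condition with explicit regularization constants, and shows that the condition is sharp. Theorem 2.3 is a converse over all dictionaries. It shows that incoherent tight frames are optimal for large groups.

### 1.3. Organization

Section 2 states the results and applies them to the dictionaries of [1, 2]. Section 3 contains the proofs, and Section 4 concludes.

### 1.4. Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_r$ for the Schatten $r$-norm. Put $L_g=X_g^TX_g$, $U_g=X_gL_g^{-1/2}$ and $\Pi_g=U_gU_g^T$. The coherence parameters are

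$$\mu_B=\max_{g\ne h}\|X_g^TX_h\|,\qquad \mu_I=\max_g\|L_g-I\|.$$

For an $n\times n$ matrix $N$, let $N[g,h]=U_g^TNU_h$. A subscript $S$ collects the blocks indexed by $S$. Also $d_S=\sum_{g\in S}d_g$ and $\sigma^2=\|\Omega\|$.

Limits are taken as $p\to\infty$. A property holds for *typical* supports if it fails with probability $O(p^{-a})$, where $a$ is fixed and arbitrarily large. Constants $C$ may depend on $a$ and on the fixed parameters $c,\gamma$ below. For matrices, $O(\cdot)$ refers to the spectral norm.

## 2. RECOVERY GUARANTEES

The signal is generated as follows.

1. Each group $g$ belongs to $S$ independently, with probability $\rho_g\in(0,1)$.
2. For $g\in S$ we have $\beta_g^*=\|\beta_g^*\|z_g$. The directions $z_g$ are independent centered unit vectors, and $S$, $(z_g)$ and $w$ are independent.

The directions are *isotropic* if $\mathbb E z_gz_g^T=I/d_g$. Uniform directions and normalized random sign vectors are examples.

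Set

$$A=I-\sum_g\rho_g\Pi_g,\qquad Q=A^{-1},\qquad \Xi_g=\lambda_g^2L_g^{-1/2}\,\mathbb E[z_gz_g^T]\,L_g^{-1/2}.$$

In all the examples below, $A$ is a multiple of $I$. Let $N$ solve the linear equation

$$N=\Omega+\sum_gU_gJ_gU_g^T,\qquad J_g=\rho_g\big((1-\rho_g)\Xi_g+N[g,g]\big).\tag{3}$$

If $A\succ0$, the right side is an order-preserving contraction in $N$. The solution is therefore unique, positive semidefinite and computable by iteration. With independent $j_0\sim\mathcal N(0,\Omega)$ and $j_k\sim\mathcal N(0,J_k)$, define

$$\zeta_g=\frac{X_g^T\big(j_0+\sum_{k\ne g}U_kj_k\big)}{1-\rho_g},\qquad Z_S=\max_{g\notin S}\frac{\|\zeta_g\|}{\lambda_g}.\tag{4}$$

By *success* we mean that (2) has a unique solution and its group-level support is $S$.

**Theorem 2.1.** *Fix $c,\gamma\in(0,1)$ and assume:*

- **H1.** $\mu_I\le1-c$ *and* $\mu_B\sqrt{d_{\max}}\le p^{-\gamma}$.
- **H2.** $\|\sum_g\rho_g\Pi_g\|\le1-c$.
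- **H3.** $\max\{\sigma^2,\ \max_g\lambda_g^2\|\mathbb Ez_gz_g^T\|\}\le p^{o(1)}\min_g\lambda_g^2/d_g$.
- **H4.** *One of the following holds.*
  - *(i) $\|\beta_g^*\|\ge(\lambda_g/\lambda_{\min})(\sigma\sqrt{d_S}+\|\lambda_S\|)\log^2p$ for all $g\in S$.*
  - *(ii) The directions are uniform, either $d_{\min}\ge2$ or $d_{\max}=1$, and the non-zero magnitudes are deterministic with $\|\beta_g^*\|\ge p^\gamma\lambda_g$.*

*Then for every fixed $\varepsilon>0$, uniformly over typical supports $S$,*

$$\Pr(Z_S\le1-\varepsilon)-o(1)\le\Pr(\text{success}\mid S)\le\Pr(Z_S\le1+\varepsilon)+o(1).$$

To make this explicit, define $\psi_g>1$ and $\ell_g$ by

$$\psi_g-1-\log\psi_g=\frac{2\log p}{d_g},\qquad \ell_g=1-\frac{(1-\rho_g)^2}{1+\rho_g(\psi_g-1)}.$$

If $d_g\ll\log p$, then $\psi_g\sim2\log p/d_g$. If $d_g\gg\log p$, then $\psi_g\to1$ and $\ell_g\sim\rho_g(2-\rho_g)$.

**Theorem 2.2.** *Suppose that $\mu_I=0$, $\Omega=\sigma^2I$, the directions are isotropic, and H1 and H4 hold. Fix $\varepsilon\in(0,1)$.*

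*(a) The probability of success tends to one if*

$$\Big\|\sum_g\ell_gX_gX_g^T\Big\|\le1-\varepsilon\quad\text{and}\quad\lambda_g^2=\frac{\Lambda^2d_g\psi_g}{1+\rho_g(\psi_g-1)},\tag{5}$$

*where $\Lambda>0$ and $\Lambda^2\ge2\sigma^2/\varepsilon$.*

*(b) Suppose that the groups split into classes, each forming a tight frame with at least $cp$ columns. Suppose that $d_g\le\sqrt p$, $\rho_g$ and $\lambda_g$ are constant on each class. Then (2) is the ordinary group Lasso, and the norm in (5) equals $n^*/n$, where*

$$n^*=\sum_gd_g\ell_g.$$

*If $n^*\ge(1+\varepsilon)n$ and H2 holds, the probability of success tends to zero for every such choice of the $\lambda_g$ that satisfies H3.*

Our last result makes no assumption on $X$. A *certificate* is a vector $v$ with $X_g^Tv=\lambda_gz_g$ for $g\in S$ and $\|X_g^Tv\|\le\lambda_g$ for all $g$.

**Theorem 2.3.** *Let $X$ and $\lambda_g>0$ be arbitrary, and let the directions be isotropic. If $n\le(1-\varepsilon)\sum_gd_g\rho_g(2-\rho_g)$, then a certificate exists with probability at most $4(5/\varepsilon)^6d_{\max}/\mathbb Ed_S$.*

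A certificate is necessary for noiseless recovery by mixed-norm minimization. It is also necessary, for any $Q$, for a guarantee like that of [1], in which the error stays bounded as the signal grows. Indeed, the directions of $\widehat\beta$ then converge to the $z_g$, and the optimality conditions yield a certificate in the limit.

The sum in Theorem 2.3 equals $\mathbb E\,d_{S\cup S'}$, where $S'$ is an independent copy of $S$. It is asymptotic to $n^*$ when $d_{\min}\gg\log p$. So, with many large active groups, every dictionary in Theorem 2.2(b) is asymptotically optimal among all dictionaries.

We now comment on the assumptions.

- The bound on $\mu_B$ in H1 follows from condition $A_2$ of [1] whenever at least $p^{2\gamma}$ groups are active.
- Condition H3 allows arbitrary centered directions when $d_{\max}=p^{o(1)}$.
- Theorems 2.1 and 2.2 also cover uniformly random supports of fixed size $s$. Take $\rho_g=s/G$ and condition on $|S|=s$, which has probability at least $1/(G+1)$.
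- Theorem 2.1 also describes the ordinary group Lasso for dictionaries that are not tight. Suppose that $\Sigma=I+\sum_g\rho_gX_g(X_g^T\Sigma^{-1}X_g)^{-1}X_g^T$. The data $(\Sigma^{-1/2}y,\Sigma^{-1/2}X)$ have $A=\Sigma^{-1}$, so (2) for these data is the ordinary group Lasso for $(y,X)$. The hypotheses must then be checked on the transformed data.

The following examples assume isotropic directions.

*Tight frames with equal groups.* For $p\ge2n$, the critical number of groups has order $n/(d+\log p)$. For singletons and $p\gg n$, the threshold is $n=2s\log p$, as for Gaussian designs [8]. For large groups it is $n/p=2\rho-\rho^2$.

*Cosines and spikes.* In [1], $X$ consists of the $n\times n$ DCT matrix, split into singletons, and the identity, split into groups of size $d$. Fix $d$ and let every group have probability $x/(2\log n)$. The norm in (5) tends to $x/(1+x)+x/(d+x)$, which is less than one exactly when $x<\sqrt d$. The critical number of groups is therefore

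$$s^*=\Big(\sqrt d+\frac1{\sqrt d}\Big)\frac n{2\log n}.$$

It increases with $d$, whereas the bound of [1] decays as $d^{-3}$.

*Wavefield demixing.* In [2] the same dictionary acts on $T$ frames of $m$ pixels, and the groups have sizes $T$ and $dT$. Let $T\gg\log m$ and $d^2T\le m^{1-\gamma}$. If the two kinds of groups have densities $\rho_1$ and $\rho_2$, the recovery region is

$$(1-\rho_1)^2+(1-\rho_2)^2>1.$$

At equal densities, 29% of all groups may be active. The guarantee in [2] allows $O(m/(Td^3\log m))$ groups.

## 3. PROOFS

We first derive the theorems from the lemmata of Section 3.1.

**Proof of Theorem 2.1.** Rescale $y$, $\beta^*$ and the $\lambda_g$ so that the left side of H3 equals one. Then $\Omega$, $\Xi_g$, $N$ and $J_g$ are $O(1)$, and $p^{-o(1)}d_g\le\lambda_g^2\le d_g$. Condition H2 gives $\rho_g\le1-c$. With $d=d_{\max}$, put

$$\mu=p^{-\gamma}d^{-1/2},\qquad\eta=p^{-3\gamma/4}d^{-1/2},\qquad\tau_0=p^{-\gamma/2}d^{-1/2}.$$

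Thus $\tau_0^2\sqrt d=\mu$, and $U_g^TU_h=O(\mu)$ for $g\ne h$. Define

$$V_{gg}=\frac{N[g,g]-\rho_g\Xi_g}{1-\rho_g},\qquad V_{gh}=\frac{N[g,h]}{(1-\rho_g)(1-\rho_h)}\quad(g\ne h).$$

By (3) and (4),

$$\operatorname{Cov}(\zeta_g,\zeta_h)=L_g^{1/2}V_{gh}L_h^{1/2}+O(\mu),\tag{6}$$

with no error term when $g=h$.

*The witness.* Fix a typical $S$. By Lemma 3.2,

$$\begin{pmatrix}A&U_S\\U_S^T&0\end{pmatrix}^{-1}=\begin{pmatrix}R&B\\B^T&-M\end{pmatrix},\tag{7}$$

where $M=(U_S^TA^{-1}U_S)^{-1}=O(\log p)$, $B=A^{-1}U_SM=O(\sqrt{\log p})$ and $R=O(1)$.

Let $\check\beta$ be the unique minimizer of (2) among vectors supported on $S$, with subgradients $\check z_k$. Put $\check v=Q(y-X\check\beta)$ and

$$e_k=L_k^{1/2}(\check\beta_k-\beta_k^*),\qquad\check b_k=\lambda_kL_k^{-1/2}\check z_k,\qquad b_k=\lambda_kL_k^{-1/2}z_k.$$

Then $A\check v+U_Se=w$ and $U_S^T\check v=\check b$, so

$$\check v=Rw+B\check b,\qquad e=B^Tw-M\check b.\tag{8}$$

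Suppose that all $\check\beta_k$, $k\in S$, are non-zero. By the optimality conditions, success holds if $\max_{g\notin S}\|X_g^T\check v\|/\lambda_g<1$, and fails if this maximum exceeds one.

*Replacing $\check b$ by $b$.* Put $v=Rw+Bb$. We claim that, with probability $1-o(1)$, all these $\check\beta_k$ are non-zero and

$$\max_{g\notin S}\|X_g^T(\check v-v)\|/\lambda_g=o(1).\tag{9}$$

Under H4(i), Markov's inequality and (8) give $\|e\|\le C(\sigma\sqrt{d_S}+\|\lambda_S\|)\log p$ with probability $1-o(1)$. Hence $\check\beta_k\ne0$. Since $\|\check z_k-z_k\|\le C\|e_k\|/\|\beta_k^*\|$, we get $\|\check b-b\|\le C\lambda_{\min}/\log p$, and (9) follows.

Under H4(ii), put $\vartheta=p^{-\gamma/2}$. Let $\bar e_k$ be the projection of $L_k^{-1/2}e_k/\|\beta_k^*\|$ onto the ball of radius $\vartheta$. Consider the equations

$$x_k=\lambda_kL_k^{-1/2}\Big(\frac{z_k+\bar e_k}{\|z_k+\bar e_k\|}-z_k\Big),\qquad e=B^Tw-M(b+x).$$

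The first expression is $O(\vartheta)$-Lipschitz in $\sqrt{d_k}z_k$ along the sphere, and $O(p^{-\gamma})$-Lipschitz in $e_k$. By contraction there is a unique solution $x$. It is an odd, $O(\vartheta)$-Lipschitz function of $((\sqrt{d_k}z_k)_k,w)$.

A product of Gaussian measures and uniform measures on spheres $\sqrt{d_k}\,\mathbb S^{d_k-1}$, $d_k\ge2$, has dimension-free Gaussian concentration for Lipschitz functions [20]. So $x$ is centered and $O(\vartheta)$-sub-Gaussian. If $d_{\max}=1$, then simply $x=0$. The vectors $b$ and $w$ are $O(1)$-sub-Gaussian. A net argument and a union bound give, with probability $1-o(1)$,

$$\|X_g^TBx\|\le\vartheta p^{o(1)}\lambda_g,\qquad\|e_k\|\le p^{o(1)}\lambda_k$$

for all $g$ and $k$. The projections defining $\bar e_k$ are then inactive, so the restricted optimality conditions hold and $\check b=b+x$. The claim follows.

*The covariance of $v$.* Given $S$, it equals $K=R\Omega R+B\Xi_SB^T$, where $\Xi_S$ is block diagonal. Subtract $\operatorname{diag}(\tau\Omega,\ \tau\Xi_S+\mu I)$ from the matrix inverted in (7). The upper left block of the new inverse is the matrix $R^\tau$ of Lemma 3.1. A Neumann series gives

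$$R^\tau=R+\tau K+O(\mu\log^3p),\qquad\tau\in\{0,\tau_0\}.$$

Comparing the two values of $\tau$ in Lemma 3.1, we find for $g,h\notin S$ that

$$R[g,h]=\frac{\delta_{gh}I}{1-\rho_g}+O(\eta),\qquad K[g,h]=V_{gh}+O(p^{-\gamma/4}).\tag{10}$$

The first estimate also holds for the matrix $R'$ associated with $S\setminus\{k\}$. The $k$th block column of $B$ is $B_k=R'U_k(R'[k,k])^{-1}$, as one checks from the linear system in (7). Hence $U_g^TB_k=O(\eta)$ for $g\notin S$.

*Gaussian comparison.* For $g\notin S$, write

$$\frac{X_g^Tv}{\lambda_g}=\frac{X_g^TRw}{\lambda_g}+\sum_{k\in S}\xi_g^k,\qquad\xi_g^k=\frac{X_g^TB_kb_k}{\lambda_g}.$$

We have $\|\xi_g^k\|\le p^{o(1)}\eta\sqrt d$ and $\sum_k\mathbb E\|\xi_g^k\|^2\le Cd_g/\lambda_g^2\le p^{o(1)}$. By (6) and (10), Lemma 3.3 applies with $\delta=p^{-\gamma/5}$ and the Gaussian vector $(\zeta_g/\lambda_g)_{g\notin S}$. Together with (9), it proves the theorem. ∎

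**Proof of Theorem 2.2.** Here $\Xi_g=c_gI$ with $c_g=\lambda_g^2/d_g$. We use the identity

$$\ell_g-\rho_g=\frac{\rho_g(1-\rho_g)\psi_g}{1+\rho_g(\psi_g-1)}.\tag{11}$$

Put $\mathcal I(x)=x-1-\log x$. The ratio $\mathcal I(x)/x$ is increasing on $[1,\infty)$.

(a) Condition H2 holds because $\rho_g\le\ell_g$. Condition H3 holds because $1\le c_g/\Lambda^2\le\psi_g=O(\log p)$.

By (11), $\rho_g(1-\rho_g)c_g=\Lambda^2(\ell_g-\rho_g)$. Let $\alpha=1-\varepsilon/2$. At $N=\alpha\Lambda^2I$, the right side of (3) is at most $\sigma^2I+\Lambda^2\sum_g\ell_g\Pi_g\preceq\alpha\Lambda^2I$. By monotonicity the solution obeys $N\preceq\alpha\Lambda^2I$. Therefore

$$V_{gg}\preceq\alpha\,\frac{\Lambda^2-\rho_gc_g}{1-\rho_g}I=\frac{\alpha\lambda_g^2}{d_g\psi_g}I.$$

Choose $\varepsilon'>0$ with $\kappa=(1-\varepsilon')^2/\alpha>1$. Chernoff's bound gives

$$\Pr\big(\|\zeta_g\|>(1-\varepsilon')\lambda_g\big)\le e^{-d_g\mathcal I(\kappa\psi_g)/2}\le p^{-\kappa}.$$

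A union bound and Theorem 2.1 finish the proof of (a).

(b) The sum of the $\Pi_g$ over a class is a multiple of $I$. Taking traces gives the formula for the norm. Also $N=\alpha I$, where $\alpha>0$ and

$$\alpha=\sigma^2+\frac1n\sum_gd_g\rho_g\big((1-\rho_g)c_g+\alpha\big).\tag{12}$$

Write $V_{gg}=v_gI$. Suppose that $\psi_gv_g\le(1+\varepsilon/2)c_g$ for all $g$. Then (11) gives $\rho_g(1-\rho_g)c_g\ge\alpha(\ell_g-\rho_g)/(1+\varepsilon/2)$, and (12) gives $n^*\le(1+\varepsilon/2)n$. This is a contradiction, so the reverse inequality holds on some class.

Since $V_{gh}=O(\mu)$ for $g\ne h$, the proof of Theorem 2.1 remains valid with independent $\zeta_g\sim\mathcal N(0,v_gI)$. The class just found typically has at least $c^2p/(2d_g)$ inactive groups. It therefore suffices to show that, for fixed $\kappa<1$, one of this many independent $\chi^2_{d_g}$ variables exceeds $\kappa\psi_gd_g$ with probability tending to one.

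If $\kappa\psi_g\le1$, each does so with probability bounded below. Otherwise $d_g=O(\log p)$, and Stirling's formula applied to the density shows that each does so with probability at least

$$p^{-o(1)}e^{-d_g\mathcal I(\kappa\psi_g)/2}\ge p^{-\kappa-o(1)}.$$

In both cases the expected number of exceedances diverges, which proves (b). ∎

**Proof of Theorem 2.3.** Discard dependent rows of $X$. Put $\theta=\varepsilon/5$ and $\bar d=\mathbb Ed_S$. For $\phi\in[\theta^2,1]^G$, let $Y_g=\sqrt{\phi_gd_g}\,\lambda_g^{-1}WX_g$, where $W\succ0$ is chosen so that $\sum_g\rho_gY_gY_g^T=I$. Define

$$x_g=\sqrt{\phi_gd_g}\,z_g,\qquad H=(Y_S^TY_S+\theta I)^{-1},\qquad\Phi=x_S^THx_S.$$

If $v$ is a certificate and $u=W^{-1}v$, then $x_S=Y_S^Tu$. Hence

$$\Phi\le\|u\|^2=\sum_g\rho_g\|Y_g^Tu\|^2\le\sum_g\rho_g\phi_gd_g.\tag{13}$$

We will choose $\phi$ so that (13) is unlikely. Let

$$D_g=Y_g^T\Big(I+\theta^{-1}\sum_{k\in S\setminus\{g\}}Y_kY_k^T\Big)^{-1}Y_g,\qquad a_g=\frac{\mathbb E\operatorname{tr}(\theta I+D_g)^{-1}}{d_g}.$$

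The matrix $D_g$ is independent of the event $g\in S$, and on that event $H_{gg}=(\theta I+D_g)^{-1}$. Thus $\mathbb E\Phi=\sum_g\rho_g\phi_gd_ga_g$.

Put $\Sigma=I+\theta^{-1}Y_SY_S^T$. Expanding $\operatorname{tr}(\Sigma^{-1}\Sigma)$ gives

$$n\ge\sum_g(\rho_g+\theta^{-1}1_{g\in S})\operatorname{tr}Y_g^T\Sigma^{-1}Y_g.\tag{14}$$

The $g$th summand equals $\rho_g\operatorname{tr}D_g$ if $g\notin S$. It is at least $\operatorname{tr}D_g(\theta I+D_g)^{-1}$ if $g\in S$. By Jensen's inequality, its mean is at least

$$\rho_gd_g\big[(1-\rho_g)(a_g^{-1}-\theta)+1-\theta a_g\big].$$

When $a_g\le1+2\theta$, this is at least $(1-3\theta)d_g\rho_g(2-\rho_g)$. All summands in (14) are non-negative, so the hypothesis on $n$ forces

$$\sum_{g:\,a_g>1+2\theta}\rho_gd_g\ge\theta\bar d\qquad\text{for every }\phi.$$

Let $f$ be continuous and non-decreasing, equal to $\theta^2$ on $[0,1]$ and to $1$ on $[1+2\theta,\infty)$. The $a_g$ depend continuously on $\phi$. By Brouwer's theorem, some $\phi$ satisfies $\phi_g=f(a_g)$ for all $g$. For this choice,

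$$\mathbb E\Phi-\sum_g\rho_g\phi_gd_g\ge2\theta^2\bar d-\theta^2\bar d=\theta^2\bar d.$$

It remains to bound the variance. Given $S$, the diagonal and off-diagonal parts of $\Phi$ are uncorrelated. Their variances are at most $\sum_{g\in S}d_g^2/(4\theta^2)$ and $2\|H\|_2^2\le2d_S/\theta^2$, respectively.

Adding $g$ to $S$ changes $H$, padded with zeros, by a positive semidefinite matrix of rank $d_g$ and norm at most $1/\theta$. So it changes $\mathbb E(\Phi\mid S)$ by at most $d_g/\theta$. The Efron–Stein inequality now gives $\operatorname{Var}\Phi\le4d_{\max}\bar d/\theta^2$. Chebyshev's inequality and (13) complete the proof. ∎

### 3.1. Useful Lemmata

We keep the normalization from the proof of Theorem 2.1. The first lemma is the main step.

**Lemma 3.1.** *For $\tau\in\{0,\tau_0\}$, put $Z_k=\tau\Xi_k+\mu I$ and*

$$R^\tau=\Big(A-\tau\Omega+\sum_{k\in S}U_kZ_k^{-1}U_k^T\Big)^{-1}.$$

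*For typical $S$ and all $g,h\notin S$,*

$$R^\tau[g,h]=\frac{\delta_{gh}I}{1-\rho_g}+\tau V_{gh}+O(\eta).$$

*The same holds simultaneously for every set $S\setminus\{k\}$ in place of $S$.*

*Proof.* We let the active groups arrive at random times. Each group that has not arrived carries a deterministic weight, which decays so as to offset the expected effect of arrivals.

*Step 1: the flow.* Let group $k$ arrive at an independent time, uniform on $[0,1/\rho_k]$. Let $S_t$ be the set of arrivals by time $t\le t_1:=1+c/2$. Then $S_1$ has the law of $S$, and the arrival rate of group $k$ is $r_k=\rho_k/(1-t\rho_k)\le C\rho_k$. Define

$$\Gamma_k=\frac I{1-\rho_k}+\tau V_{kk},\qquad m_k^*=(\Gamma_k^{-1}+Z_k^{-1})^{-1},$$

$$D_k(t)=\frac{1-\rho_k}{1-t\rho_k}(\Gamma_k-m_k^*),\qquad m_k(t)=m_k^*+D_k(t),\qquad W_k(t)=m_k(t)^{-1}-\Gamma_k^{-1}.$$

The matrices $\Gamma_k$, $D_k$, $m_k$ and their inverses are $O(1)$. Moreover $\dot m_k=r_kD_k$, and

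$$W_k=(1-t)r_k\,m_k^{-1}(\Gamma_k-m_k^*)\Gamma_k^{-1}=(1-t)\rho_k\big(I+O(\tau_0)\big).\tag{15}$$

Set

$$R_t=\Big(A-\tau\Omega+\sum_{k\notin S_t}U_kW_k(t)U_k^T+\sum_{k\in S_t}U_kZ_k^{-1}U_k^T\Big)^{-1}.\tag{16}$$

By H2 and (15), the first three terms sum to at least $(c/3)I$ for large $p$. Hence $R_t=O(1)$. Note also that $R_1=R^\tau$.

For $g,h\notin S_t$, put

$$T_{gh}=m_g^{-1}\big(R_t[g,h]-\delta_{gh}m_g\big)m_h^{-1}.$$

All sums below run over groups outside $S_t$. Between arrivals, $\dot R_t=-\sum_kR_tU_k\dot W_kU_k^TR_t$ and $\dot W_k=\frac d{dt}m_k^{-1}$. Differentiating $T$ gives

$$\dot T_{gh}=\sum_kr_kT_{gk}D_kT_{kh}.\tag{17}$$

When $k\ne g,h$ arrives, Woodbury's formula and the identity $(Z_k^{-1}-W_k)^{-1}=m_kD_k^{-1}m_k-m_k$ show that $T_{gh}$ jumps by

$$\Delta_{gh}^k=-T_{gk}\widetilde D_kT_{kh},\qquad\widetilde D_k=(D_k^{-1}+T_{kk})^{-1}.\tag{18}$$

*Step 2: initial values.* We have $m_k^*=\tau\Xi_k+O(\mu)$ and $m_k(0)=I+\tau N[k,k]+O(\mu)$. By (15), $W_k(0)=\rho_kI-\tau J_k+O(\rho_k\mu)$. Equation (3) then gives $R_0=I+\tau N+O(\mu)$.

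Define $T^0_{gh}=\tau N[g,h]$ for $g\ne h$, and $T^0_{gg}=0$. Let $E_{gh}=T_{gh}-T^0_{gh}$, and set $E_{gh}=0$ once $g$ or $h$ has arrived. Initially $E_{gh}=O(\mu)$.

*Step 3: deterministic bounds.* Put $\nu_g=\rho_g+1/G$. Since $\sum_g\nu_g\Pi_g\preceq2I$ and $R_t=O(1)$,

$$\|T_{gh}\|\le C,\qquad\sum_k\nu_kT_{gk}T_{kg}\preceq CI,\qquad\big\|(\sqrt{\nu_g\nu_h}\,T_{gh})_{g,h}\big\|\le C.\tag{19}$$

Similarly,

$$\sum_k\nu_k\|T^0_{kh}\|_2^2\le C\tau_0^2d.\tag{20}$$

For square blocks $Y_k$, let $Y'_{gh}=\sum_k\nu_kT_{gk}Y_kT_{kh}$. For fixed $r\ge2$ and every group $j$,

$$\|Y'_{jj}\|_r^r+\sum_g\nu_g\|Y'_{gg}\|_r^r+\sum_{g,h}\nu_g\nu_h\|Y'_{gh}\|_r^r\le C\sum_k\nu_k\|Y_k\|_r^r,\tag{21}$$

$$\sum_h\nu_h\|Y_jT_{jh}\|_r^r\le C\|Y_j\|_r^r.\tag{22}$$

These inequalities assert that four linear maps between weighted Schatten spaces are bounded. By Riesz–Thorin interpolation for these spaces [21], it suffices to check two endpoints for each map.

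- At $r=\infty$, all four are bounded by (19) and Cauchy–Schwarz.
- At $r=1$, the first two need only be tested on one block $Y_k=uv^*$ of rank one. The bounds follow from $\|T_{jk}\|\le C$ and $\sum_g\nu_g\|T_{gk}u\|\|T_{gk}v\|\le C\|u\|\|v\|$.
- At $r=2$, (22) follows from the middle bound of (19). By the last bound of (19), the third term of (21) is at most $C\sum_{k,h}\nu_k\nu_h\|Y_kT_{kh}\|_2^2$, to which (22) applies.

*Step 4: a potential.* Let $\omega_{gh}=\nu_g\nu_h$ for $g\ne h$, and $\omega_{gg}=\nu_g$. For an array $Y$, put $|Y|_r^r=\sum_{g,h}\omega_{gh}\|Y_{gh}\|_r^r$. Fix an even $q\ge4$ and set

$$\Psi=|E|_q^q+p^3\mu^q.$$

Stop at the first time $t_*$ at which some $\|E_{gh}\|\ge\eta$. Before $t_*$ we have $T_{gh}=O(\tau_0)$, $\widetilde D_k=O(1)$ and $\Delta^k_{gh}=O(\mu)$.

The arrival of $g$ or $h$ only removes the $(g,h)$ term of $\Psi$, so we may ignore it in an upper bound. By (17) and (18), the remaining drift and variance of $E_{gh}$ are

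$$F_{gh}=\sum_kr_kT_{gk}(D_k-\widetilde D_k)T_{kh}+\sum_{k\in\{g,h\}}r_kT_{gk}\widetilde D_kT_{kh},$$

$$P_{gh}=\sum_{k\ne g,h}r_k\Delta_{gh}^k(\Delta_{gh}^k)^T.$$

Apply Lemma 3.4 to the symmetric matrices $\left(\begin{smallmatrix}0&E_{gh}\\E_{hg}&0\end{smallmatrix}\right)$, whose jumps have variance $\operatorname{diag}(P_{gh},P_{hg})$. Hölder's inequality and the bound $d\sum_{g,h}\omega_{gh}\le Cp^3$ show that the generator $\mathcal L$ of the process satisfies

$$\mathcal L\Psi\le C\Psi^{1-1/q}|F|_q+C\Psi^{1-2/q}|P|_{q/2}.\tag{23}$$

For the drift, note that $T_{kk}=E_{kk}$ and $D_k-\widetilde D_k=D_kE_{kk}\widetilde D_k$. Apply (21) to the first sum in $F$. Apply (22) to the second sum when $g\ne h$; when $g=h$, its $q$-norm is at most $C\|E_{gg}\|_q$. This gives

$$|F|_q^q\le C\sum_k\nu_k\|E_{kk}\|_q^q\le C\Psi.$$

For the variance, substitute $T_{kh}=E_{kh}+T^0_{kh}$ in (18). By (20) and $\tau_0^4d=\mu^2$,

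$$P_{gh}\preceq C\sum_{k\ne h}\nu_kT_{gk}\big(\widetilde D_kE_{kh}E_{hk}\widetilde D_k\big)T_{kg}+C\mu^2I.$$

For each fixed $h$, apply (21) with $r=q/2$, using its first term for $g=h$ and its second for $g\ne h$. Multiplying by $\nu_h$ and summing over $h$ gives $|P|_{q/2}^{q/2}\le C\Psi$.

Thus (23) becomes $\mathcal L\Psi\le C\Psi$. By Dynkin's formula and Gronwall's inequality, $\mathbb E\Psi(t_*\wedge t_1)\le Cp^3\mu^q$. If $t_*\le t_1$, then $\Psi(t_*)\ge p^{-2}\eta^q$. Hence

$$\Pr(t_*\le t_1)\le Cp^{5-q\gamma/4}.\tag{24}$$

Choose $q$ large. At $t=1$ we have $m_k=\Gamma_k$, and the bounds $\|E_{gh}\|<\eta$ give the asserted formula.

*Step 5: deleting one group.* At a fixed time $t$, the array $E$ is a function of $S_t$ alone. For any family $\mathcal B$ of sets,

$$\Pr(k\in S_t,\ S_t\setminus\{k\}\in\mathcal B)\le\frac{t\rho_k}{1-t\rho_k}\Pr(S_t\in\mathcal B).\tag{25}$$

A union bound over $k$ proves the last assertion. ∎

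**Lemma 3.2.** *For typical $S$, $U_S^TU_S\succeq(C\log p)^{-1}I$.*

*Proof.* Run the flow with $\tau=0$ to time $t_1$, and put $S^+=S_{t_1}\supseteq S=S_1$. By (24) and (25), we may assume that for each $j\in S^+$, the matrix (16) for the set $S^+\setminus\{j\}$ has $[j,j]$ block at least $I/2$. By the lower bound stated after (16),

$$U_j^T\Big(I+\mu^{-1}\sum_{k\in S^+\setminus\{j\}}\Pi_k\Big)^{-1}U_j\succeq\frac c6I.$$

By Schur complements, the diagonal blocks of $(U_{S^+}^TU_{S^+}+\mu I)^{-1}$ have norm at most $6/c$.

Let $\kappa=c'/\log p\ge\mu$. Let $\mathcal P$ be the spectral projector of $U_{S^+}^TU_{S^+}$ for the interval $[0,\kappa]$. Its diagonal blocks have norm at most $12\kappa/c$.

Given $S^+$, each of its groups lies outside $S$ independently, with probability $\alpha=1-1/t_1$. Let $\mathcal D$ be the coordinate projector onto those groups.

The matrix Chernoff bound [22] applies to a sum of independent positive semidefinite matrices of dimension at most $p$ and norm at most $b$. If the sum has mean $\alpha I$, it is at least $\alpha I/2$ except with probability $pe^{-\alpha/(8b)}$. Apply this on the range of $\mathcal P$. For small $c'$, it gives $\mathcal{PDP}\succeq(\alpha/2)\mathcal P$ except with probability $O(p^{-a})$.

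For a unit vector $x$ supported on $S$ we have $\mathcal Dx=0$, so

$$\sqrt{\alpha/2}\,\|\mathcal Px\|\le\|\mathcal{DP}x\|\le\|(I-\mathcal P)x\|.$$

Hence $\|(I-\mathcal P)x\|^2\ge\alpha/3$, and $\|U_Sx\|^2\ge\kappa\alpha/3$. ∎

**Lemma 3.3.** *Let $\xi=\xi^0+\sum_{k\ge1}\xi^k$ be a sum of independent centered vectors with at most $p$ blocks, where $\xi^0$ is Gaussian. Let $\zeta$ be centered Gaussian, and put $\Delta=\operatorname{Cov}\xi-\operatorname{Cov}\zeta$. Suppose that $\delta\log^4p\to0$ and, for all $g,h$ and $k\ge1$,*

$$\|\xi_g^k\|\le\delta,\qquad\sum_{k\ge1}\mathbb E\|\xi_g^k\|^3\le\delta,\qquad\|\Delta_{gh}\|\le\delta,\qquad\|\Delta_{gg}\|_1\le\delta.$$

*Then for fixed $u,\varepsilon>0$,*

$$\Pr\big(\max_g\|\xi_g\|\le u\big)\le\Pr\big(\max_g\|\zeta_g\|\le u+\varepsilon\big)+o(1).$$

*The same holds with $\xi$ and $\zeta$ exchanged.*

*Proof.* Put $r=\log^2p$, $s_g=(1+\|x_g\|^2)^{1/2}$, and

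$$F(x)=r^{-1}\log\sum_ge^{rs_g},\qquad\pi_g(x)=e^{r(s_g-F(x))}.$$

The function $F$ is within $1/\log p$ of $\max_gs_g$. It therefore suffices to show $\mathbb Ef(\xi)-\mathbb Ef(\zeta)\to0$ for $f=\varphi\circ F$, where $\varphi$ is a fixed smooth step function.

The $\pi_g$ sum to one, and the first three derivatives of $s_g$ are bounded independently of dimension. The chain rule and Hölder's inequality give $|\langle\nabla^2f,\Delta\rangle|\le Cr\delta$ and

$$|\nabla^3f(x)[y,y',y'']|\le Cr^2\sum_g\pi_g(x)\big(\|y_g\|^3+\|y'_g\|^3+\|y''_g\|^3\big).$$

Moving every block of $x$ by at most $\delta$ changes each $\pi_g$ by a factor of at most $e^{2r\delta}$.

Take $\zeta$ independent of $\xi$, and differentiate $\mathbb Ef(x_t)$ along $x_t=\sqrt t\,\xi+\sqrt{1-t}\,\zeta$. Treat $\xi^0$ and $\zeta$ by Gaussian integration by parts. For $k\ge1$, expand about $x_t-\sqrt t\,\xi^k$, use independence, and move the Hessian back to $x_t$. The stability of the $\pi_g$ gives

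$$t^{-1/2}\,\mathbb E\langle\nabla f(x_t),\xi^k\rangle=\mathbb E\langle\nabla^2f(x_t),\operatorname{Cov}\xi^k\rangle+O\Big(r^2\sum_g\mathbb E\pi_g(x_t)\,\mathbb E\|\xi_g^k\|^3\Big).$$

Summing over $k$,

$$\frac d{dt}\mathbb Ef(x_t)=\tfrac12\mathbb E\langle\nabla^2f(x_t),\Delta\rangle+O(r^2\delta)=o(1).\qquad∎$$

**Lemma 3.4.** *Let $Y$ and $\Delta$ be symmetric with $\|\Delta\|\le\delta$, and let $q\ge4$ be even. Then*

$$\operatorname{tr}(Y+\Delta)^q\le\operatorname{tr}Y^q+q\operatorname{tr}Y^{q-1}\Delta+C_q\operatorname{tr}\big[(Y^{q-2}+\delta^{q-2}I)\Delta^2\big].$$

*Proof.* Let $(y_i,u_i)$ and $(z_j,v_j)$ be the eigenpairs of $Y$ and $Z=Y+\Delta$. Then $\langle u_i,\Delta v_j\rangle=(z_j-y_i)\langle u_i,v_j\rangle$. Sum the scalar Taylor and mean value bounds with weights $\langle u_i,v_j\rangle^2$. With $r=q/2-1$, this gives

$$\operatorname{tr}(Z^q-Y^q-qY^{q-1}\Delta)\le q^2\big(\|Y^r\Delta\|_2^2+\|Z^r\Delta\|_2^2\big),$$

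$$\|Z^l-Y^l\|_2\le l\big(\|Y^{l-1}\Delta\|_2+\|Z^{l-1}\Delta\|_2\big)\qquad(l\ge1).$$

Since $\|Z^l\Delta\|_2\le\|Y^l\Delta\|_2+\delta\|Z^l-Y^l\|_2$, induction gives

$$\|Z^r\Delta\|_2\le C_q\sum_{l=0}^r\delta^{r-l}\|Y^l\Delta\|_2.$$

The bound $\delta^{2(r-l)}Y^{2l}\preceq Y^{2r}+\delta^{2r}I$ completes the proof. ∎

## 4. CONCLUSION

For a block-incoherent dictionary, exact group-level support recovery is decided by a computable Gaussian model. For incoherent unions of tight frames and isotropic directions, the threshold is $n=\sum_gd_g\ell_g$, and for large groups no dictionary improves on it. Theorems 2.1 and 2.2 are asymptotic, and they require polynomially small coherence and signals well above the regularization level. Weak signals, and the best possible dictionary for small groups, are not treated here.
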